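\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newcommand{\VV}{\mathbb{V}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\mmin}{\mu_{n,\min}}
\newcommand{\mmax}{\mu_{n,\max}}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\diag}{diag}

\title{A Short Proof of the Oracle Property for Group Identification in Multivariable Mendelian Randomization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
MVMR-PACS, proposed by Wu, Davies and Ye, selects and groups correlated exposures in summary-data multivariable Mendelian randomization. Its main guarantee is an oracle property under many weak instruments: the true grouping is recovered with probability tending to one, and the estimated group effects are asymptotically normal. The existing proof relies on two auxiliary theorems, five results imported from earlier work, and a case analysis of grouping errors. Here we give a short proof from first principles. It follows one vector, the subgradient of the penalty terms that vanish at the true effects. A sign property of this vector gives the rate of convergence, a bound on its length gives exact recovery, and its orthogonality to the true model gives the normal limit. The argument also removes the assumption that no genetic variant dominates, and it weakens the conditions on the tuning parameters.
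\end{abstract}

\section{Introduction}

In multivariable Mendelian randomization (MVMR), associations with single-nucleotide polymorphisms (SNPs) are used to separate the effects of several exposures on one outcome \cite{BT}. When the exposures are strongly correlated, the instruments carry little information about some contrasts between these effects. Wu, Davies and Ye \cite{WDY} proposed MVMR-PACS for this situation. It adds the pairwise absolute clustering and shrinkage (PACS) penalty \cite{SBZ} to a debiased inverse-variance weighted loss \cite{YSK,WKY}. Their main result, Theorem~1 of \cite{WDY}, says that the estimator behaves asymptotically as though the null effects and the groups of equal-magnitude effects were known.

A proof has to deal with three features of the problem:
\begin{enumerate}
\item[i] \textit{Noisy design}: the SNP--exposure associations are estimated, and their errors may exceed the associations themselves;
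\item[ii] \textit{Unequal instrument strength}: the eigenvalues of the Hessian diverge at different rates, so a rescaled objective need not have a limit;
\item[iii] \textit{Overlapping penalties}: one coordinate of the optimality condition contains several diverging weights, whose contributions may cancel.
\end{enumerate}

Earlier arguments cover parts of this list. Fan and Li \cite{FL} proved an oracle property by establishing a rate, then sparsity, then normality. For the adaptive LASSO, Zou \cite{Zou} passed to the limit of a rescaled objective, while Amann and Schneider \cite{AS} obtained the rate directly by discarding the null penalty terms from a basic inequality. These proofs concern coordinatewise penalties and a common rate in all directions. Oracle properties for pairwise penalties in ordinary regression models are due to Sharma et al.\ \cite{SBZ} and Viallon et al.\ \cite{VLHP}, among others. Wu, Kang and Ye \cite{WKY} handled features i and ii for estimators that perform no selection. The proof in \cite{WDY}, the only one we know for MVMR-PACS, combines the approach of \cite{Zou,SBZ} with the technical lemmas of \cite{WKY}.

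Here we handle the first two features with one variance bound, and the third by taking an inner product in which all the diverging weights have the same sign. Several ingredients are borrowed. The order of the steps is that of \cite{FL}, and the rate argument is a first-order form of the basic inequality used in \cite{AS}. Describing a pattern by a subspace and splitting subgradients along it is standard in the study of model recovery \cite{VPF,HWBK}. Diagonalizing a Gaussian quadratic form to obtain a normal limit is classical, and \cite{DEEM} uses an argument of this kind in Mendelian randomization. What we add is a choice of normalization, and a single perturbation lemma, under which these ingredients prove the whole theorem. No result of \cite{WDY} or \cite{WKY} is used.

\section{Results}

\subsection{Overview of the proof}

Let $u$ be the estimation error, $\hat A$ the debiased Hessian and $\xi$ the score at the true effects. The optimality condition of MVMR-PACS can be written
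\[
\hat A u+z=\xi+g .
\]
The vector $g$ comes from the penalty terms that are nonzero at the truth, and it is negligible. The vector $z$ comes from the remaining terms, whose penalty levels are all at least some large number $\omega$. Let $D(u)$ be the total absolute amount by which the estimate violates the true zeros and ties. We show that
\[
\omega D(u)\le z^Tu\le \|z\|\,D(u).
\]
The left inequality makes $z^Tu$ nonnegative, which is enough to bound both $u$ and $z$. The bound on $\|z\|$ is of smaller order than $\omega$, so $D(u)=0$ and all zeros and ties are recovered at once. Finally, summing the optimality condition over each true group, with signs, eliminates $z$ and gives the normal limit.

\subsection{Comparison with the existing proof}

The proof in \cite{WDY} starts from a limit theorem for the initial ridge estimator, whose proof is omitted there as analogous to one in \cite{WKY}. It then proves an oracle theorem for a debiased LASSO and adapts that argument to PACS, treating three types of selection error separately. It quotes Lemmas 2, 6, 7 and 8 and result (S10) of \cite{WKY}. The present proof consists of three short lemmas and the steps just described, and it includes all the probability estimates and the analysis of the initial estimator. The conclusions are the same. Table~\ref{tab} lists the hypotheses that are relaxed.

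\begin{table}[ht]
\centering
\caption{Conditions in Theorem 1 of \cite{WDY} and their replacements. The notation is defined in Methods.}\label{tab}
\medskip
\begin{tabular}{ll}
\toprule
Wu, Davies and Ye & Theorem \ref{thm} below\\
\midrule
$\max_j\gamma_{jk}^2\sigma_{Xjk}^{-2}/(\mmin+p)\to0$ for all $k$ & not needed\\[2pt]
$\lambda_nr_n^{\tau-1}\to\infty$ & not assumed separately\\[2pt]
$\lambda_n/r_n\to0$ & $\lambda_n/\sqrt{\mmin+p}\to0$\\[2pt]
$\lambda_nr_n^{\tau+1}/\mmax\to\infty$ & $\lambda_nr_n^{\tau+1}/\sqrt{\mmin\mmax}\to\infty$\\
\bottomrule
\end{tabular}
\end{table}

\section{Discussion}

Two choices account for the brevity of the proof. The estimation error is measured in the norm of the population Hessian, and the optimality condition is standardized by the covariance of the score. Under this normalization the error in the Hessian is small in all directions at once, however unequal the instrument strengths are. In addition, the null penalty terms are never examined one at a time, so cancellation among them does not arise.

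The result has limitations. First, as in \cite{WDY}, it concerns a fixed vector of effects and gives no coverage guarantee that is uniform over that vector; see \cite{AS} for this issue. Second, the removal of the condition on dominant SNPs uses the normality of the summary statistics, which is part of the model in \cite{WDY}. Third, we retain the requirement $\mmin/\sqrt p\to\infty$, and we do not study whether cross-validation selects tuning parameters in the permitted range.

\section{Methods}

\subsection{Model and summary data}

We work in the setting of \cite{WDY}, with $K$ exposures, $p$ SNPs and direct effects $\beta^*\in\mathbb R^K$. For each SNP $j$ the data are
\[
\hat\gamma_j\sim N(\gamma_j,\Sigma_{Xj}),\qquad \hat\Gamma_j\sim N(\gamma_j^T\beta^*,\sigma_{Yj}^2),
\]
with known variances. Let $\Pi$ and $\hat\Pi$ be the $p\times K$ matrices with rows $\gamma_j^T$ and $\hat\gamma_j^T$, and put
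\[
\hat\Gamma=(\hat\Gamma_1,\dots,\hat\Gamma_p)^T,\qquad W=\diag(\sigma_{Yj}^{-2}),\qquad V_j=\Sigma_{Xj}\sigma_{Yj}^{-2},
\]
\[
A=\Pi^TW\Pi,\qquad \hat A=\hat\Pi^TW\hat\Pi-\sum_{j=1}^pV_j .
\]
Limits are taken as the sample size $n\to\infty$, with $K$ fixed and $p\to\infty$. The smallest and largest eigenvalues of $A$ have orders $\mmin$ and $\mmax$, and
\[
r_n=\mmin/\sqrt{\mmin+p}.
\]
Assumptions 1 and 2 in the Supplement state this model formally.

\subsection{MVMR-PACS}

Let $e_1,\dots,e_K$ be the coordinate vectors. List the $K^2$ vectors $e_k$, $e_{k'}-e_k$ and $e_{k'}+e_k$, where $k<k'$, as $m_1,\dots,m_{K^2}$. The MVMR-PACS estimator $\hat\beta$ minimizes
\begin{equation}\label{obj}
\tfrac12\beta^T\hat A_+\beta-\hat\Gamma^TW\hat\Pi\beta+\lambda_n\sum_{i=1}^{K^2}w_i|m_i^T\beta|,
\qquad w_i=\hat c_i\,|m_i^T\tilde\beta|^{-\tau}.
\end{equation}
Here $\lambda_n>0$, the exponent $\tau>0$ is fixed, and $\hat A_+$ is a nearest positive semidefinite matrix to $\hat A$. We use only that $\hat A_+=\hat A$ when $\hat A$ is positive definite. An infinite weight imposes the constraint $m_i^T\beta=0$, with the convention $\infty\cdot0=0$.

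In \cite{WDY} the factor $\hat c_i$ equals $1$, $(1-\hat r_{kk'})^{-\tau}$ or $(1+\hat r_{kk'})^{-\tau}$ for the three types of $m_i$, where $\hat r_{kk'}$ is the correlation between columns $k$ and $k'$ of $\hat\Pi$. The initial estimator there is MVMR-dRidge,
\begin{equation}\label{ridge}
\tilde\beta=(\hat A_++\phi I_K)^{-1}\hat\Pi^TW\hat\Gamma,\qquad 0\le\phi=o_P\big(\sqrt{\mmin+p}\big).
\end{equation}

\subsection{Theoretical analysis}

Partition $\{k:\beta_k^*\ne0\}$ into signal-groups $\cG_1,\dots,\cG_L$ according to the value of $|\beta_k^*|$. Write $s_k$ for the sign of $\beta_k^*$ and $k_l=\min\cG_l$. The $L\times K$ matrices $G$ and $C_g$ have entries
\[
G_{lk}=s_{k_l}s_k\,\mathbf 1\{k\in\cG_l\},\qquad (C_g)_{lk}=G_{lk}/|\cG_l| .
\]
The group effects are $\bar\beta^*=C_g\beta^*$. Put $\Pi_g=\Pi G^T$, $V_{j,g}=GV_jG^T$ and
\[
\VV_g=\sum_{j=1}^p\Big\{(1+\bar\beta^{*T}V_{j,g}\bar\beta^*)\big(G\gamma_j\gamma_j^TG^T\sigma_{Yj}^{-2}+V_{j,g}\big)+V_{j,g}\bar\beta^*\bar\beta^{*T}V_{j,g}\Big\}.
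\]
The true and estimated patterns of zeros and ties are recorded by
\[
\cB=\{i:m_i^T\beta^*\ne0\},\qquad \cB_n=\{i:m_i^T\hat\beta\ne0\}.
\]

\begin{theorem}[Oracle property]\label{thm}
Let Assumptions 1 and 2 hold, and let each $\hat c_i$ and $1/\hat c_i$ be bounded in probability. Let $\tilde\beta$ be given by \eqref{ridge}, or be any estimator with $\tilde\beta-\beta^*=O_P(1/r_n)$. If
\begin{equation}\label{tune}
\frac{\mmin}{\sqrt p}\to\infty,\qquad
\frac{\lambda_n}{\sqrt{\mmin+p}}\to0,\qquad
\frac{\lambda_nr_n^{\tau+1}}{\sqrt{\mmin\mmax}}\to\infty,
\end{equation}
then
\begin{enumerate}
\item $P(\cB_n=\cB)\to1$;
\item $\VV_g^{-1/2}(\Pi_g^TW\Pi_g)(C_g\hat\beta-C_g\beta^*)\xrightarrow{D}N(0,I_L)$.
\end{enumerate}
\end{theorem}

Supplementary Section S1 contains the complete proof. Since $r_n\le\sqrt{\mmin+p}$ and $\sqrt{\mmin\mmax}\le\mmax$, the conditions of \cite{WDY} imply \eqref{tune}. Theorem~\ref{thm} therefore contains their Theorem~1.

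Three standing conditions of \cite{WDY} appear outside their theorem statement, and we have made them explicit.
\begin{itemize}
\item The initial estimator converges at rate $r_n$. Their proof uses this rate, and we prove it for their choice \eqref{ridge}.
\item Their Supplementary Section S8.3 requires the factors $\hat c_i$ to have positive finite limits in probability. This implies our condition on the $\hat c_i$.
\item The dimension $K$ is fixed. This is stated in their Section 4.1 and in Assumption 1 of \cite{WKY}, which they adopt, although their restatement of that assumption lets $K$ grow.
\end{itemize}
Supplementary Section S2 shows that their theorem becomes false if any one of these three conditions is simply deleted.

\begin{thebibliography}{99}\small
\bibitem{BT} S. Burgess and S. G. Thompson. Multivariable Mendelian randomization: the use of pleiotropic genetic variants to estimate causal effects. \emph{Am. J. Epidemiol.} 181:251--260, 2015.
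\bibitem{WDY} Y. Wu, N. M. Davies and T. Ye. Group identification and variable selection in multivariable Mendelian randomization with highly-correlated exposures. arXiv:2511.12375, 2025.
\bibitem{SBZ} D. B. Sharma, H. D. Bondell and H. H. Zhang. Consistent group identification and variable selection in regression with correlated predictors. \emph{J. Comput. Graph. Stat.} 22:319--340, 2013.
\bibitem{YSK} T. Ye, J. Shao and H. Kang. Debiased inverse-variance weighted estimator in two-sample summary-data Mendelian randomization. \emph{Ann. Statist.} 49:2079--2100, 2021.
\bibitem{WKY} Y. Wu, H. Kang and T. Ye. A more credible approach to multivariable Mendelian randomization. arXiv:2402.00307, 2024.
\bibitem{FL} J. Fan and R. Li. Variable selection via nonconcave penalized likelihood and its oracle properties. \emph{J. Am. Stat. Assoc.} 96:1348--1360, 2001.
\bibitem{Zou} H. Zou. The adaptive lasso and its oracle properties. \emph{J. Am. Stat. Assoc.} 101:1418--1429, 2006.
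\bibitem{AS} N. Amann and U. Schneider. Asymptotic confidence regions based on the adaptive Lasso with partial consistent tuning. arXiv:1810.02665, 2018.
\bibitem{VLHP} V. Viallon, S. Lambert-Lacroix, H. Hoefling and F. Picard. On the robustness of the generalized fused lasso to prior specifications. \emph{Stat. Comput.} 26:285--301, 2016.
\bibitem{VPF} S. Vaiter, G. Peyr\'e and J. M. Fadili. Low complexity regularization of linear inverse problems. arXiv:1407.1598, 2014.
\bibitem{HWBK} I. Hejn\'y, J. Wallin, M. Bogdan and M. Kos. Unveiling low-dimensional patterns induced by convex non-differentiable regularizers. arXiv:2405.07677, 2024.
\bibitem{DEEM} R. Wang, H. Zhang and X. Lin. Debiased estimating equation method for robust and efficient Mendelian randomization using a large number of correlated weak and invalid instruments. arXiv:2408.05386, 2024.
\bibitem{Cur} J. H. Curtiss. A note on the theory of moment generating functions. \emph{Ann. Math. Statist.} 13:430--433, 1942.
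\end{thebibliography}

\clearpage
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thelemma}{S\arabic{lemma}}

\begin{center}\Large Supplement\end{center}

\section{Proofs}

The model assumptions are those of \cite{WDY,WKY}.

\begin{assumption}
The dimension $K$, the vector $\beta^*$ and a positive definite correlation matrix $\Sigma$ are fixed, and $p\to\infty$. The $2p$ statistics $\hat\gamma_j\sim N(\gamma_j,\Sigma_{Xj})$ and $\hat\Gamma_j\sim N(\gamma_j^T\beta^*,\sigma_{Yj}^2)$ are independent. The entries of $\Sigma_{Xj}$ are $\sigma_{Xjk}\Sigma_{kk'}\sigma_{Xjk'}$, and all ratios $\sigma_{Xjk}/\sigma_{Yj}$ lie in a fixed compact subset of $(0,\infty)$.
\end{assumption}

\begin{assumption}
For some deterministic $S_n=\tilde S_n\diag(\sqrt{\mu_{n1}},\dots,\sqrt{\mu_{nK}})$, the eigenvalues of $\tilde S_n\tilde S_n^T$ and of $S_n^{-1}AS_n^{-T}$ lie in a fixed compact subset of $(0,\infty)$. We set $\mmin=\min_k\mu_{nk}$ and $\mmax=\max_k\mu_{nk}$.
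\end{assumption}

Throughout this section both assumptions hold and $\mmin/\sqrt p\to\infty$. We abbreviate $\mu=\mmin$ and $r=r_n$. Then $r\to\infty$, because $r^{-2}=1/\mu+p/\mu^2$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, $\preceq$ is the positive semidefinite order, and $c,C$ are positive constants that do not depend on $n$ or $j$.

Put $x_j=\gamma_j/\sigma_{Yj}$, $\hat x_j=\hat\gamma_j/\sigma_{Yj}$ and $\eta_j=(\hat\Gamma_j-\hat\gamma_j^T\beta^*)/\sigma_{Yj}$. The vectors $(\hat x_j,\eta_j)$ are Gaussian and independent over $j$, with
\[
\hat x_j\sim N(x_j,V_j),\qquad \eta_j\sim N(0,1+\beta^{*T}V_j\beta^*),\qquad \cov(\hat x_j,\eta_j)=-V_j\beta^* .
\]
Thus $\hat A=\sum_j(\hat x_j\hat x_j^T-V_j)$ has mean $A=\sum_jx_jx_j^T$, and the score
\[
\xi=\hat\Pi^TW\hat\Gamma-\hat A\beta^*=\sum_j(\hat x_j\eta_j+V_j\beta^*)
\]
has mean zero. We shall see that its covariance matrix is
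\[
\VV=\sum_j\big\{(1+\beta^{*T}V_j\beta^*)(x_jx_j^T+V_j)+V_j\beta^*\beta^{*T}V_j\big\}.
\]
Assumption 2 gives $cS_nS_n^T\preceq A\preceq CS_nS_n^T$, and Assumption 1 gives $cI\preceq V_j\preceq CI$. Hence
\begin{equation}\label{order}
c\mu I\preceq A\preceq C\mmax I,\qquad c(A+pI)\preceq\VV\preceq C(A+pI),
\end{equation}
and consequently
\begin{equation}\label{compare}
\|\VV^{1/2}A^{-1/2}\|=\|A^{-1/2}\VV^{1/2}\|\le C\sqrt{1+p/\mu}=C\sqrt\mu/r .
\end{equation}

\subsection{The debiased loss}

\begin{lemma}\label{noise}
(a) $\|\VV^{-1/2}(\hat A-A)A^{-1/2}\|=O_P(\mu^{-1/2})$, and $\hat A$ is positive definite with probability tending to one.

(b) $\VV^{-1/2}\xi=O_P(1)$, and $Q_n\VV^{-1/2}\xi\xrightarrow{D}N(0,I_L)$ for all deterministic $L\times K$ matrices $Q_n$ with orthonormal rows.
\end{lemma}

\begin{proof}
If $(X,Y)$ is Gaussian with means $\alpha_X,\alpha_Y$, variances $v_X,v_Y$ and covariance $\kappa$, then
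\begin{equation}\label{prod}
\begin{split}
\var(XY)&=\alpha_X^2v_Y+\alpha_Y^2v_X+v_Xv_Y+2\alpha_X\alpha_Y\kappa+\kappa^2\\
&\le2(\alpha_X^2v_Y+\alpha_Y^2v_X+v_Xv_Y).
\end{split}
\end{equation}

(a) For deterministic $a,b\in\mathbb R^K$, take $X=a^T\hat x_j$ and $Y=b^T\hat x_j$ and sum over $j$. With \eqref{order} this gives
\[
\var(a^T\hat Ab)\le C\big\{a^T(A+pI)a\,\|b\|^2+\|a\|^2\,b^TAb\big\}\le\frac C\mu\,(a^T\VV a)(b^TAb).
\]
Choosing $a$ and $b$ among the columns of $\VV^{-1/2}$ and $A^{-1/2}$ shows that each entry of $\VV^{-1/2}(\hat A-A)A^{-1/2}$ has second moment at most $C/\mu$. This proves the bound. By \eqref{compare}, $\|A^{-1/2}\hat AA^{-1/2}-I\|=O_P(1/r)=o_P(1)$, which proves the second claim.

(b) Taking $X=a^T\hat x_j$ and $Y=\eta_j$ in \eqref{prod} gives $\var(a^T\xi)=a^T\VV a$. In particular $\VV^{-1/2}\xi=O_P(1)$. By the Cram\'er--Wold device it remains to show that $a^T\xi\xrightarrow{D}N(0,1)$ for deterministic $a=a_n$ with $a^T\VV a=1$. For such vectors, \eqref{order} gives $\|a\|^2\le C/p\to0$.

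Write $\hat x_j=x_j+V_j^{1/2}\zeta_j$ and $\eta_j=\epsilon_j-\beta^{*T}V_j^{1/2}\zeta_j$, where the $(\zeta_j,\epsilon_j)$ are independent standard normal vectors. Then $a^T\xi$ is a centered polynomial of degree two in these variables. Its quadratic part $\sum_j(a^TV_j^{1/2}\zeta_j)\eta_j$ has a symmetric block-diagonal matrix, with one block of norm at most $C\|a\|$ for each SNP. An orthogonal change of variables therefore gives independent standard normal $N_h$ such that
\[
a^T\xi=\sum_h\{\ell_hN_h+q_h(N_h^2-1)\},\qquad\sum_h(\ell_h^2+2q_h^2)=1,\qquad\max_h|q_h|\le C\|a\|.
\]
For fixed real $t$ and large $n$,
\begin{align*}
\log Ee^{ta^T\xi}&=\sum_h\Big\{\frac{t^2\ell_h^2}{2(1-2tq_h)}-tq_h-\frac12\log(1-2tq_h)\Big\}\\
&=\frac{t^2}2\sum_h(\ell_h^2+2q_h^2)\{1+O(|tq_h|)\}\longrightarrow\frac{t^2}2 .
\end{align*}
Pointwise convergence of moment generating functions to $e^{t^2/2}$ implies convergence in distribution to $N(0,1)$ \cite{Cur}.
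\end{proof}

The next lemma serves both the initial and the final estimator. It makes no assumption on the size of $z$.

\begin{lemma}\label{perturb}
Let $u,z,g$ be random vectors such that $g=o_P(\sqrt{\mu+p})$ and, with probability tending to one,
\[
\hat Au+z=\xi+g,\qquad z^Tu\ge0 .
\]
Then
\[
u=O_P(1/r),\qquad z=O_P\big(\sqrt{\mu\,\mmax}/r\big),\qquad \VV^{-1/2}(Au+z)=\VV^{-1/2}\xi+o_P(1).
\]
\end{lemma}

\begin{proof}
Work on the event where the two relations hold. Put $\rho=\|A^{1/2}u\|/\sqrt\mu$ and
\[
R=\VV^{-1/2}(Au+z-\xi)=\VV^{-1/2}g-\VV^{-1/2}(\hat A-A)u .
\]
By \eqref{order} and Lemma \ref{noise}(a), $\|R\|\le o_P(1)+O_P(1)\rho$. By \eqref{compare}, $\|\VV^{1/2}u\|\le C\mu\rho/r$. Hence
\[
\mu\rho^2\le u^T(Au+z)=(\VV^{1/2}u)^T(\VV^{-1/2}\xi+R)\le\frac{\mu\rho}r\,O_P(1)\,(1+\rho).
\]
Thus $\rho\le O_P(1/r)(1+\rho)$, and since $r\to\infty$ we get $\rho=O_P(1/r)$. It follows that $\|u\|\le C\rho=O_P(1/r)$ and $R=o_P(1)$. Finally, by \eqref{compare},
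\[
A^{-1/2}z=A^{-1/2}\VV^{1/2}(\VV^{-1/2}\xi+R)-A^{1/2}u=O_P(\sqrt\mu/r),
\]
and $\|A^{1/2}\|\le C\sqrt{\mmax}$.
\end{proof}

\subsection{MVMR-dRidge}

When $\hat A$ is positive definite, the error $u=\tilde\beta-\beta^*$ of the estimator \eqref{ridge} satisfies $\hat Au+\phi u=\xi-\phi\beta^*$. Lemma \ref{perturb} with $z=\phi u$ and $g=-\phi\beta^*$ gives
\begin{equation}\label{init}
\tilde\beta-\beta^*=O_P(1/r).
\end{equation}
So \eqref{init} holds for every initial estimator allowed in Theorem \ref{thm}.

\subsection{MVMR-PACS}

For $u\in\mathbb R^K$, let $D(u)=\sum_{i\notin\cB}|m_i^Tu|$.

\begin{lemma}\label{groups}
We have $Gm_i=0$ for all $i\notin\cB$. For every $u\in\mathbb R^K$ there is $v\in\mathbb R^L$ with $\|u-G^Tv\|\le D(u)$. If $D(u)=0$, then $u=G^TC_gu$.
\end{lemma}

\begin{proof}
For $i\notin\cB$, the vector $m_i$ is either supported on null exposures or equal to $\pm(e_k-s_ks_{k'}e_{k'})$ with $k,k'$ in one group. The matrix $G$ annihilates both kinds. Next take $v_l=u_{k_l}$. Coordinate $k$ of $u-G^Tv$ is $u_k$ if $\beta_k^*=0$, and $u_k-s_ks_{k_l}u_{k_l}$ if $k\in\cG_l$. The coordinates $k_l$ vanish, and the absolute values of the others are distinct terms of the sum $D(u)$. This proves the inequality. If $D(u)=0$, then $u=G^Tv$, and $v=C_gu$ because $C_gG^T=I_L$.
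\end{proof}

\begin{proof}[Proof of Theorem \ref{thm}]
Put $\omega=\lambda_n\min_{i\notin\cB}w_i$, with $\min\emptyset=\infty$. By \eqref{init}, $m_i^T\tilde\beta$ has a nonzero limit in probability for $i\in\cB$, and it is $O_P(1/r)$ for $i\notin\cB$. Hence
\begin{equation}\label{weights}
w_i=O_P(1)\ \text{ for } i\in\cB,\qquad 1/\omega=O_P\big(1/(\lambda_nr^\tau)\big).
\end{equation}
By Lemma \ref{noise}(a) we may work on the event that $\hat A$ is positive definite. There \eqref{obj} has a unique minimizer. With $u=\hat\beta-\beta^*$, its subgradient condition says that for some real numbers $t_i$,
\begin{equation}\label{kkt}
\hat Au+\sum_it_im_i=\xi,\qquad|t_i|\le\lambda_nw_i,\qquad t_i\,m_i^T\hat\beta=\lambda_nw_i|m_i^T\hat\beta| .
\end{equation}
(If $w_i=\infty$, then $t_i$ is the multiplier of the constraint $m_i^T\beta=0$.) Define
\[
z=\sum_{i\notin\cB}t_im_i,\qquad g=-\sum_{i\in\cB}t_im_i .
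\]
Then $\hat Au+z=\xi+g$ and $g=O_P(\lambda_n)=o_P(\sqrt{\mu+p})$. Also $Gz=0$ by Lemma \ref{groups}, and $m_i^Tu=m_i^T\hat\beta$ for $i\notin\cB$. With $v$ from Lemma \ref{groups}, we obtain
\begin{equation}\label{key}
\omega D(u)\le\lambda_n\sum_{i\notin\cB}w_i|m_i^Tu|=z^Tu=z^T(u-G^Tv)\le\|z\|\,D(u).
\end{equation}
In particular $z^Tu\ge0$, so Lemma \ref{perturb} applies.

\emph{Selection.} By Lemma \ref{perturb}, \eqref{weights} and \eqref{tune},
\[
\frac{\|z\|}\omega=O_P\Big(\frac{\sqrt{\mu\,\mmax}}{\lambda_nr^{\tau+1}}\Big)=o_P(1).
\]
With probability tending to one, \eqref{key} therefore forces $D(u)=0$, which means $\cB_n\subseteq\cB$. Since $u=o_P(1)$, also $\cB\subseteq\cB_n$ with probability tending to one.

\emph{Normality.} Since $D(\beta^*)=0$, Lemma \ref{groups} gives $\beta^*=G^T\bar\beta^*$, and so $\VV_g=G\VV G^T$. This matrix is invertible because $G$ has rank $L$, and $Q_n=\VV_g^{-1/2}G\VV^{1/2}$ has orthonormal rows. On the event $D(u)=0$ we have $u=G^TC_gu$. Using $\Pi_g^TW\Pi_g=GAG^T$, $Gz=0$ and Lemma \ref{perturb}, we find
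\[
\VV_g^{-1/2}(\Pi_g^TW\Pi_g)C_gu=\VV_g^{-1/2}G(Au+z)=Q_n\VV^{-1/2}\xi+o_P(1).
\]
By Lemma \ref{noise}(b), the right side converges in distribution to $N(0,I_L)$.
\end{proof}

\section{Role of the standing conditions}

This section is not used in the proof. It gives one counterexample for each standing condition listed after Theorem \ref{thm}.

Take $\Sigma=I$, $\sigma_{Xjk}=\sigma_{Yj}=n^{-1/2}$, $\tau=3$ and $\lambda_n=p^{1/4}$. Let $p$ run through powers of two, and let $h_1,h_2,\dots\in\{\pm1\}^p$ be orthogonal vectors with mean zero, taken from a Hadamard matrix. Unless stated otherwise, $\tilde\beta$ is \eqref{ridge} with $\phi=0$. In each example Assumption 2 holds with $\mmin=p$ and $\mmax\le p^{3/2}$, and $\max_{j,k}x_{jk}^2=O(\sqrt p)$. All four conditions in the left column of Table \ref{tab} are therefore satisfied.

\paragraph{A slow initial estimator.}
Let $K=1$, $\beta^*=0$ and $W^{1/2}\Pi=h_1$. Add $N/\log p$ to the initial estimator, where $N$ is an independent standard normal variable. The result is still consistent and asymptotically normal. By \eqref{kkt}, $\hat\beta=0$ requires $|\xi|\le\lambda_nw_1=O_P(p^{1/4}\log^3p)$. Since $\xi/\sqrt{2p}\xrightarrow{D}N(0,1)$, we get $P(\cB_n=\cB)\to0$.

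\paragraph{Unbounded correlation factors.}
Let $K=2$, $\beta^*=(2,1)^T$ and $W^{1/2}\Pi=(p^{1/4}h_1+h_2,\ p^{1/4}h_1-h_2)$. The centered columns of $W^{1/2}\hat\Pi$ have lengths of order $p^{3/4}$ and differ by $O_P(p^{1/2})$, so $1-\hat r_{12}=O_P(p^{-1/2})$. The penalty level $\lambda_nw_i$ for $m_i=e_2-e_1$ is then of order at least $p^{7/4}$, while the other three levels are $O_P(p^{1/4})$. If conclusion 2 held, we would have $\hat Au-\xi=O_P(p^{3/2})$. By \eqref{kkt}, $|t_i|<\lambda_nw_i$, and hence $\hat\beta_1=\hat\beta_2$, with probability tending to one. This contradicts conclusion 1.

\paragraph{Growing dimension.}
Let $K=\lfloor p^{1/3}\rfloor$, $\beta^*=e_1$ and $W^{1/2}\Pi=(h_1,\dots,h_K)$, so that $A=pI$ and $L=1$. By \eqref{prod}, the entries of $\hat A-A$ and $\xi$ have variance at most $Cp$, so both norms are $O_P(K\sqrt p)=o_P(p)$. Thus $\|\tilde\beta-\beta^*\|=o_P(1)$, and with probability tending to one $\hat A$ is positive definite and the $2K-1$ weights indexed by $\cB$ all exceed a positive constant. If both conclusions held, then $\hat\beta=\hat\beta_1e_1$ with probability tending to one, and $\hat\beta_1-1=O_P(p^{-1/2})$. The first coordinate of \eqref{kkt} would give
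\[
\lambda_n\sum_{i\in\cB}w_i=\xi_1-\hat A_{11}(\hat\beta_1-1)=O_P(p^{1/2}).
\]
This is impossible, because the left side exceeds $cp^{7/12}$ with probability tending to one.

\end{document}
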